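# The price of sharing one covariance matrix among many portfolio strategies in a one-factor market

Claude

*Autonomous unpublished manuscript*

**Abstract** James-Stein for eigenvectors (JSE) builds a separate covariance estimate for each set of portfolio constraints. We determine how far this dependence can be removed. The market has one factor, $p\to\infty$ securities, a fixed number of observations and homogeneous Gaussian specific returns. One positive definite estimate must serve $N$ strategies known in advance. Each has boundedly many linear equality constraints, whose span stays away from the factor loadings. We measure loss by the 90% quantile of the ratio of a portfolio's true variance to the optimal variance, conditional on the standardized factor returns $X$. For the worst list of strategies, the minimax loss is bounded if and only if $N=O(\sqrt p)$. When $N/\sqrt p\to\infty$ and $\log N=o(p)$, it is asymptotic to
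$$\frac{\log(N^2/p)}{|X|^2}.$$
An explicit estimator attains these bounds. The obstruction is positive definiteness: one indefinite matrix asymptotically reproduces the JSE portfolio of any such strategy.

**Keywords** eigenvector estimation · portfolio optimization · James-Stein · minimax lower bound

**Mathematics Subject Classification (2020)** 91G10 · 62H12 · 62C20

## 1 Introduction

In Markowitz's 1952 framework [12], investors have different constraints but face the same covariance matrix. Commercial risk models follow this division of labor. A vendor estimates one matrix, and many clients optimize with it.

Goldberg, Gurdogan and Kercheval [3] give a reason to depart from it. In a one-factor market with many securities and few observations, portfolios built from principal component analysis (PCA) typically have a variance that is an unbounded multiple of the optimum. Their JSE estimator shrinks the leading sample eigenvector toward the span of the investor's constraints, and the resulting variance tends to zero. Each strategy, however, receives its own covariance matrix.

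We ask whether a better estimator could do without this customization. The vendor is given a list of $N$ strategies and may publish any positive definite matrix. The *inflation* of a strategy is the true variance of its optimized portfolio divided by the least variance its constraints allow. Throughout, there is one factor and the sample size $n$ is fixed. Strategies have boundedly many linear equality constraints, whose span makes an angle with the loadings that is bounded below.

There are three contributions.

The first is a lower bound for all estimators. Suppose specific returns are homogeneous Gaussian, $N/\sqrt p\to\infty$ and $\log N=o(p)$. We construct a list on which every estimator gives some strategy, for some loadings, an inflation of at least $(1-o(1))\log(N^2/p)/|X|^2$ with probability at least $1/4-o(1)$. Here $X$ holds the standardized factor returns, so $|X|^2$ has mean $n$. The affected strategy is fixed before the specific returns are drawn. The logarithm does not come from selecting the worst of $N$ outcomes.

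The second is an estimator that matches this bound, constant included, on every list. When $N=O(\sqrt p)$, its inflation is bounded in probability. For this last statement, specific returns need only be independent, with bounded fourth moments and variances bounded below.

The third locates the obstruction. Inserting one particular indefinite matrix into the Markowitz formula gives bounded inflation however long the list is. The cost therefore comes from requiring the clients' common objective to be convex.

Section 2 discusses related work. Section 3 states the problem and the estimator, and Section 4 states the theorems. Section 5 describes the example behind the lower bound, and Section 6 concludes. Proofs are in Section 7.

## 2 Financial and statistical context

### 2.1 Eigenvector shrinkage

Goldberg, Papanicolaou and Shkolnik [5] identified and corrected the eigenvector error that harms the fully invested minimum variance portfolio. The James-Stein interpretation is developed in [16, 4], and subspace targets in [7]. The closest work to ours is [3], which ties the target to the constraints. It gives no lower bound over estimators.

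Gurdogan and Shkolnik [8] treat several factors, with a correction that again depends on the optimization problem. Their impossibility theorem concerns the estimation of inner products between sample and population eigenvectors. They also describe central limit theorems of Lee and Shkolnik for the one-factor correction, so we do not claim the bounded inflation of JSE itself as new. Seong, Hong and Jung [15] allow targets of growing dimension and measure performance by eigenvector alignment. We know of no earlier determination of the $\sqrt p$ threshold or of the constant above.

### 2.2 One estimate for many decisions

Practitioners have proposed adapting a risk model to a manager's signals and constraints; see Saxena and Stubbs [14]. In learning theory, omnipredictors [6, 10] are single predictors that serve many downstream problems. They are built by making residuals nearly uncorrelated with a family of tests. We borrow that idea, which also underlies the Dantzig selector [1].

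Our formula resembles the logarithmic risk inflation of variable selection found by Foster and George [2]. The loss of convexity caused by a noise correction is familiar from regression with measurement error [11]. Our lower bound uses the random codebook and likelihood truncation of channel resolvability [9].

## 3 The optimization problem and a shared prescription

### 3.1 Constrained optimization

A *strategy* is a pair $(C,a)$, where $C$ has $p$ rows and at most $k$ linearly independent columns, and $a\ne0$. We also write $C$ for the column space, and $x_C$ for the orthogonal projection of $x$ onto it.

Given a positive definite estimate $\hat\Sigma$, minimizing $w^\top\hat\Sigma w$ subject to $C^\top w=a$ gives
$$w=PC(C^\top PC)^{-1}a,\qquad P=\hat\Sigma^{-1}.\tag{1}$$
Let $\Sigma$ be the true covariance matrix, let $\mathcal V(w)=w^\top\Sigma w$, and let $w^{\rm TRUE}$ be the solution when $\hat\Sigma=\Sigma$. The inflation is
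$$R=\mathcal V(w)/\mathcal V(w^{\rm TRUE}).$$

A *menu* is a deterministic list of strategies $(C_1,a_1),\dots,(C_N,a_N)$. A *shared estimator* is any measurable function of the data and the menu with symmetric positive definite values. We write $R_j$ for the inflation of strategy $j$.

### 3.2 A prescription for a shared estimate

Let $Y$ be the $p\times n$ matrix of returns, and let $S=YY^\top/n$ have leading eigenvalue $\lambda^2$ and leading unit eigenvector $h$. As in [3], put
$$\ell^2=\frac{\operatorname{tr}S-\lambda^2}{n-1},\qquad \psi^2=\frac{\lambda^2-\ell^2}{\lambda^2}.$$
Lengthen $h$ to $t=h/\psi$, and set $\hat\tau^2=|t|^2-1$. If $\psi=0$, take $t=h$.

Let $u$ be the least number in $[1,\infty)$ with
$$\Pr(\chi^2_k>u)\le\min(1/2,\sqrt p/N),$$
and define
$$\varepsilon=\frac{u^{1/3}}{\sqrt p},\qquad \omega=\Big(\frac{\log 2N}{p}\Big)^{1/4}.$$

Let $F$ be the set of $v\in\mathbb R^p$ such that
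$$\langle t-v,q\rangle^2\le\frac{\hat\tau^2u}{p}\Big((1+\omega)|q|^2-\langle t,q\rangle^2\Big)_+\quad\text{for all }q\in C_1\cup\dots\cup C_N.\tag{2}$$
These vectors agree with $t$ on every constraint space, up to a tolerance. The set $F$ is closed and convex, and it contains $t$.

Now let $v$ be the shortest vector in $F$, and put
$$r=t-v,\qquad g=(1-|v|^2)_++\varepsilon,\qquad \kappa=|v|^2+g+\varepsilon.$$
The shared estimate is $\Sigma^{\rm SH}=P^{-1}$, where
$$P=I-\frac{tt^\top}{\kappa}+\frac{rr^\top}{g}.\tag{3}$$
Its overall scale does not affect portfolios, and it does not depend on the values $a_j$.

The matrix $P$ is always positive definite. Indeed, for $y\ne0$, Cauchy-Schwarz gives
$$\langle t,y\rangle^2\le\big(|v||y|+|\langle r,y\rangle|\big)^2\le(|v|^2+g)\Big(|y|^2+\frac{\langle r,y\rangle^2}{g}\Big),$$
and $|v|^2+g<\kappa$.

## 4 The cost of sharing

### 4.1 A one-factor model and standing assumptions

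Returns follow
$$Y=\sigma\beta X^\top+Z=\eta bX^\top+Z,\qquad \Sigma=\eta^2bb^\top+\operatorname{diag}(\delta_i^2),$$
where $b=\beta/|\beta|$ and $\eta=\sigma|\beta|$. The standardized factor returns $X\in\mathbb R^n$ are independent of $Z$. We condition on $X$ throughout.

**A1.** The quantities $n\ge2$, $k\ge1$, $\sigma>0$ and $X\ne0$ are fixed.

**A2.** The entries of $Z$ are independent and centered, with uniformly bounded fourth moments. Those in row $i$ have variance $\delta_i^2\ge\delta_{\min}^2$, for a fixed $\delta_{\min}>0$.

**A3.** The loadings satisfy $1/2\le|\beta|^2/p\le2$.

**A4.** The strategy being evaluated satisfies $\angle(b,C)\ge\Theta_0$, for a fixed $\Theta_0\in(0,\pi/2)$.

No angle condition is placed on the other strategies in the menu. For exact constants we strengthen A2:

**A2\*.** The entries of $Z$ are independent $N(0,\delta^2)$ variables, with $\delta>0$ fixed.

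Limits are taken as $p\to\infty$, along arbitrary deterministic sequences of loadings, menus and indices that satisfy the assumptions. We write
$$L=\log(N^2/p).$$

### 4.2 An indefinite matrix serves every strategy

The matrix $P_0=I-tt^\top$ does not involve any constraints. It has the eigenvalue $-\hat\tau^2$, so it is not the inverse of a covariance matrix. It can still be inserted into (1).

**Proposition 1** *Assume A1–A4. With probability tending to one, formula (1) with $P=P_0$ defines a portfolio $w^0$, and*
$$|w^{\rm JSE}-w^0|/|w^0|=O_P(1/p).$$
*Both $w^0$ and $w^{\rm JSE}$ have inflation $O_P(1)$.*

The last term in (3) restores positive definiteness, and condition (2) limits its effect on the listed strategies.

### 4.3 Positive definite matrices

**Theorem 1** *Assume A1–A4, and use the shared estimator $\Sigma^{\rm SH}$.*

*(a) If $N=O(\sqrt p)$, then $R_j=O_P(1)$.*

*(b) If A2\* holds, $N/\sqrt p\to\infty$ and $\log N=o(p)$, then*
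$$R_j\le(1+o_P(1))\,\frac{L}{|X|^2}.$$

No shared estimator improves on this in the worst case.

**Theorem 2** *Assume A1 and A2\*. Fix $\Theta\in(0,\pi/2)$, and suppose $N/\sqrt p\to\infty$ and $\log N=o(p)$.*

*(a) There are menus of $N$ single-constraint strategies with the following property. For every shared estimator, even one that knows $\sigma$, $\delta$ and $X$, there are deterministic $\beta$ and $j$ such that*
$$|\beta|^2/p=1+o(1),\qquad\angle(b,C_j)=\Theta+o(1),$$
*and*
$$\Pr\Big(R_j\ge(1-o(1))\frac{L}{|X|^2}\Big)\ge\frac14-o(1).$$
*The $o(1)$ terms are uniform over estimators.*

*(b) If $\log N=o(p^{2/3})$, the same holds with $1/24$ in place of $1/4$ and with two further properties: all constraint entries are at most $1+\sqrt2\tan\Theta$ in absolute value, and $\max_i|\beta_i-1|=o(1)$.*

Part (b) shows that the entrywise bounds assumed in [3] do not remove the obstruction. Our examples for different $p$ are not nested.

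To combine the theorems, let $Q_{0.9}$ denote the 90% quantile and define
$$R^*(p,N)=\sup_{\text{menus of size }N}\ \inf_{\text{shared estimators}}\ \sup_{(\beta,j)}Q_{0.9}(R_j).$$
The last supremum is over pairs satisfying A3 and A4.

**Theorem 3** *Assume A1 and A2\*. Then $\limsup R^*(p,N)<\infty$ if and only if $N=O(\sqrt p)$. If $N/\sqrt p\to\infty$ and $\log N=o(p)$, then*
$$R^*(p,N)=(1+o(1))\,\frac{\log(N^2/p)}{|X|^2}.\tag{4}$$

Any fixed quantile level in $(3/4,1)$ gives the same result. The leading term does not depend on $\sigma$, $\delta$, $k$ or $\Theta_0$.

## 5 An example built from sector tilts

Here are the menus of Theorem 2. Divide the securities into
$$d=\min\big(p,\lceil L\sqrt p\,\rceil\big)$$
sectors, each of size $\lfloor p/d\rfloor$ or $\lceil p/d\rceil$. Let $E$ be the space of vectors that are constant on sectors. We identify $E$ isometrically with $\mathbb R^d$ through the normalized sector indicators. It contains $e=(1,\dots,1)^\top/\sqrt p$.

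Put $T=\tan\Theta$. Strategy $j$ has the single constraint $\sqrt p\,\langle c_j,w\rangle=1$, where
$$c_j=e+\frac{T}{\sqrt d}\,U_j.\tag{5}$$
This is a full investment constraint with sector tilts $U_j\in E$. The coordinates of the tilts are drawn once and then fixed. They are independent standard Gaussians in part (a) and independent random signs in part (b).

The difficult loadings lean slightly toward one of the tilts. The lean is small enough that the data leave many more than $d$ tilts plausible. Positive definiteness forces a factor exposure on the plausible tilts in a certain half-space of $E$, up to a symmetric error. When the plausible tilts far outnumber the dimension, the estimator cannot place that half-space so as to miss them.

The cost grows slowly. At $p=3000$ and $|X|^2=n=24$, the dimensions used in [3], we have $\sqrt p\approx55$. A million strategies give $L/|X|^2\approx0.8$. Lower-order terms therefore matter at these sizes, and (4) should not be read as a finite-sample forecast. We report no simulations.

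## 6 Conclusion

In the Gaussian one-factor model, the strategy dependence of JSE can be removed at bounded cost on every menu precisely when the menu size is $O(\sqrt p)$. For larger menus of subexponential size, the least worst-case cost is (4), and the estimator (3) attains it.

We have not determined the constant for several factors, for non-Gaussian specific returns, or for exponentially large menus. The case of a vendor who publishes a few matrices is also open. Finally, $\Sigma^{\rm SH}$ is designed as an input to optimization, and we make no claim about its risk forecasts.

## 7 Appendix: Proofs

For vectors and matrices, $O_P$ refers to the Euclidean and operator norms.

### 7.1 Lemmas

The first two lemmas are known.

**Lemma 1** *Let $G$ be a standard Gaussian vector.*

*(i) For closed convex sets $K_1,\dots,K_N$ that are symmetric about the origin, $\Pr(G\in\bigcap_jK_j)\ge\prod_j\Pr(G\in K_j)$.*

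*(ii) If $f$ is 1-Lipschitz, then $\operatorname{Var}f(G)\le1$, and $\Pr(f(G)\le\mathbb Ef(G)-x)\le e^{-x^2/2}$ for $x\ge0$.*

Part (i) is Royen's Gaussian correlation inequality [13], applied repeatedly. Part (ii) consists of the Gaussian Poincaré and concentration inequalities.

**Lemma 2** *Let $(V_j,f_j)$, $j\le N$, be independent copies of $(V,f)\in\mathbb R^d\times[0,\infty)$. For a universal constant $K_0$,*
$$\mathbb E\sup_{\pi\in\mathbb R^d}\frac1N\sum_jf_j\mathbf 1\{\langle\pi,V_j\rangle<0\}\le\sup_\pi\mathbb E\big[f\mathbf 1\{\langle\pi,V\rangle<0\}\big]+K_0\sqrt{\frac{d\,\mathbb Ef^2}{N}}.$$

This is the maximal inequality for a class of VC dimension $d$, multiplied by the envelope $f$; see [17, Theorems 2.6.4 and 2.14.1]. The half-spaces are open, so suprema may be taken over rational $\pi$ and are measurable.

For the next lemma, define
$$\bar\delta^2=\frac1p\sum_i\delta_i^2,\qquad\tau^2=\frac{p\bar\delta^2}{\eta^2|X|^2}.$$
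Under A1–A3, $\tau$ is bounded away from zero and infinity. Let $\xi$ be the projection of $ZX/(\eta|X|^2)$ onto $b^\perp$. Its covariance has operator norm $O(1/p)$, so every deterministic subspace $D$ satisfies
$$\mathbb E|\xi_D|^2=O(\dim D/p).\tag{6}$$
Under A2\*, the vector $\sqrt p\,\xi/\tau$ is standard Gaussian on $b^\perp$.

**Lemma 3** *Assume A1–A3. For a suitable sign of $h$,*
$$t=b+\xi+\Delta,\qquad|\Delta|=O_P(p^{-1/2}),\qquad\hat\tau^2=\tau^2+O_P(p^{-1/2}).$$

The sign of $h$ does not affect any of our matrices.

*Proof.* Chebyshev's inequality gives $Z^\top Z/p=\bar\delta^2I+O_P(p^{-1/2})$ and $Z^\top b=O_P(1)$. Hence
$$Y^\top Y/p=(\eta^2/p)XX^\top+\bar\delta^2I+O_P(p^{-1/2}).$$
The deterministic part has leading eigengap at least $\sigma^2|X|^2/2$. Let $\chi$ be the leading unit eigenvector of $Y^\top Y$, suitably signed. The Weyl and Davis-Kahan inequalities give
$$\chi=\frac{X}{|X|}+O_P(p^{-1/2}),\qquad\frac{n\ell^2}{p}=\bar\delta^2+O_P(p^{-1/2}),\qquad\frac{n(\lambda^2-\ell^2)}{\eta^2|X|^2}=1+O_P(p^{-1/2}).$$
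This proves the claim about $\hat\tau^2=\ell^2/(\lambda^2-\ell^2)$. Since $Y=O_P(\sqrt p)$,
$$t=\frac{Y\chi}{\sqrt{n(\lambda^2-\ell^2)}}=b+\frac{ZX}{\eta|X|^2}+O_P(p^{-1/2}).$$
The component of the middle term along $b$ is $O_P(p^{-1/2})$. □

We also fix a normalization. The constraints $C^\top w=a$ say that $w_C=\alpha$, where $\alpha=C(C^\top C)^{-1}a$. Rescaling $a$ leaves inflation unchanged, so in Sections 7.2 and 7.3 we take $|\alpha|=1$. Then
$$\mathcal V(w^{\rm TRUE})\ge\delta_{\min}^2.\tag{7}$$

Write $x_\perp=x-x_C$. For $H\in\mathbb R^p$ and $\nu>0$, the minimizer of $\langle H,w\rangle^2+\nu|w|^2$ subject to $w_C=\alpha$ differs from $\alpha$ by a multiple of $H_\perp$. Minimizing over that multiple gives the minimizer and the minimum value:
$$\alpha-\frac{\langle H,\alpha\rangle H_\perp}{|H_\perp|^2+\nu},\qquad\nu\Big(1+\frac{\langle H,\alpha\rangle^2}{|H_\perp|^2+\nu}\Big).\tag{8}$$

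Finally, Lemma 3 and (6) give
$$t_C=b_C+O_P(p^{-1/2}),\qquad\langle b,t\rangle=1+O_P(p^{-1/2}).\tag{9}$$
Let $M=I-t_Ct_C^\top$, regarded as an operator on $C$. By A4 and (9), with probability tending to one,
$$M\succeq\tfrac12\sin^2\Theta_0\,I.\tag{10}$$

### 7.2 Proof of Proposition 1

On the event (10), $w^0=P_0q$ with $q=M^{-1}\alpha=O_P(1)$. Explicitly,
$$w^0=\alpha-\frac{\langle t,\alpha\rangle\,t_\perp}{1-|t_C|^2}.$$
Thus $1\le|w^0|=O_P(1)$. By (9),
$$\langle b,w^0\rangle=\langle b,q\rangle-\langle b,t\rangle\langle t,q\rangle=O_P(p^{-1/2}).$$
So $\mathcal V(w^0)=O_P(1)$, and (7) bounds the inflation.

The JSE matrix of [3, equations (5)–(9)] is proportional to $HH^\top+\nu I$, where
$$H=t_C+\vartheta t_\perp,\qquad\vartheta=1-\frac{\hat\tau^2}{|t_\perp|^2}=\frac{1-|t_C|^2}{|t_\perp|^2},\qquad\nu=\frac{n\hat\tau^2|H|^2}{p}.$$
With probability tending to one, $\vartheta$ and $|t_\perp|$ are bounded away from zero and infinity. Also $\nu=O_P(1/p)$. By (8),
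$$w^{\rm JSE}=\alpha-\frac{\langle t,\alpha\rangle\,\vartheta t_\perp}{\vartheta^2|t_\perp|^2+\nu}=w^0+O_P(1/p).$$
Hence $w^{\rm JSE}$ satisfies the same exposure and norm bounds as $w^0$. □

### 7.3 Proof of Theorem 1

In case (a), $u$ is bounded. In case (b), $u/L\to1$, because $\log\Pr(\chi_k^2>x)\sim-x/2$ as $x\to\infty$. In both cases $\omega\to0$ and $p^{-1/2}\le\varepsilon\to0$.

**Step 1: a feasible vector close to $b$.** We find a random $z\perp b$ such that
$$|\xi-z|^2=O_P(p^{-1/2}),\qquad\Pr(t-z\in F)\to1.\tag{11}$$
Let $D_j$ be the projection of $C_j$ onto $b^\perp$. It has dimension at most $k$.

In case (a), put $D=D_1+\dots+D_N$ and $z=\xi-\xi_D$. Then $z$ is orthogonal to every $C_j$, so $t-z\in F$. Since $\dim D=O(\sqrt p)$, (6) gives (11).

In case (b), let $z$ be the point nearest to $\xi$ in
$$K=\{x\in b^\perp:|x_{D_j}|^2\le\tau^2u/p\text{ for all }j\}.$$
By Lemma 1(i) and the definition of $u$,
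$$\Pr(\xi\in K)\ge\big(1-\min(1/2,\sqrt p/N)\big)^N\ge e^{-2\sqrt p}.$$
The variable $f=\sqrt p\,|\xi-z|/\tau$ is a 1-Lipschitz function of $\sqrt p\,\xi/\tau$. Lemma 1(ii) gives
$$e^{-2\sqrt p}\le\Pr(f=0)\le e^{-(\mathbb Ef)^2/2}.$$
Therefore $\mathbb Ef^2\le4\sqrt p+1$, which proves the first half of (11).

For $q\in C_j$, the vector $q-\langle b,q\rangle b$ lies in $D_j$. Since $z\in K$,
$$\langle z,q\rangle^2\le\frac{\tau^2u}{p}\big(|q|^2-\langle b,q\rangle^2\big).$$
A Gaussian union bound and Lemma 3 give
$$\max_j|(t-b)_{C_j}|=O_P(\omega^2),\qquad\tau^2/\hat\tau^2=1+O_P(\omega^2).$$
Hence, uniformly in $j$ and $q\in C_j$,
$$\langle z,q\rangle^2\le\frac{\hat\tau^2u}{p}\Big(\big(1+O_P(\omega^2)\big)|q|^2-\langle t,q\rangle^2\Big).$$
Since $\omega\to0$, the vector $t-z$ satisfies (2) with probability tending to one.

**Step 2: the exposure of $r$.** Put $v^\circ=t-z=b+(\xi-z)+\Delta$ and
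$$\iota=|\xi-z|^2+|\Delta|=O_P(p^{-1/2}).$$
Work on the event that $v^\circ\in F$ and $\iota\le1$. As $\xi-z\perp b$,
$$|v|\le|v^\circ|\le1+\iota,\qquad|v^\circ-b|\le2\sqrt\iota.$$
In particular,
$$1\le\kappa=1+O_P(\varepsilon),\qquad|r|=O_P(1).\tag{12}$$

Let $A=|v^\circ|^2-|v|^2$, so that $0\le A\le g+3\iota$. Because $v$ is the shortest vector in the convex set $F$, we have $\langle v,v^\circ-v\rangle\ge0$. This implies
$$|v^\circ-v|^2\le\langle v^\circ,v^\circ-v\rangle\le A.$$
Now $r=z+(v^\circ-v)$ and $z\perp b$, so
$$|\langle b,r\rangle|=\big|\langle v^\circ,v^\circ-v\rangle-\langle v^\circ-b,v^\circ-v\rangle\big|\le A+2\sqrt{\iota A}.$$
Since $\iota/g\le\iota/\varepsilon=O_P(u^{-1/3})$, we obtain
$$|\langle b,r\rangle|/g\le1+O_P(u^{-1/6}).\tag{13}$$

**Step 3: the portfolio.** Let $C=C_j$, and put
$$W^2=1+\frac{\langle b,\alpha\rangle^2}{1-|b_C|^2}\in[1,\sin^{-2}\Theta_0].$$
By (1), $w=Pq$ for some $q\in C$, and $q^\top Pq=\langle q,w\rangle=\langle q,\alpha\rangle$. Since $\kappa\ge1$, on the event (10) we have
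$$q^\top Mq\le q^\top Pq=\langle q,\alpha\rangle\le(q^\top Mq)^{1/2}(\alpha^\top M^{-1}\alpha)^{1/2}.$$
By (9), it follows that
$$q^\top Mq\le\alpha^\top M^{-1}\alpha=W^2+o_P(1),\qquad|q|=O_P(1).$$
Applying (2) to this $q$ yields
$$|\langle r,q\rangle|\le(1+o_P(1))\,\tau W\sqrt{u/p}.\tag{14}$$

By (3),
$$\langle b,w\rangle=\Big[\langle b,q\rangle-\frac{\langle b,t\rangle\langle t,q\rangle}{\kappa}\Big]+\frac{\langle b,r\rangle}{g}\langle r,q\rangle.$$
The bracket is $O_P(\varepsilon)$ by (9) and (12), and $\varepsilon=u^{-1/6}\sqrt{u/p}$. Thus (12)–(14) give
$$|\langle b,w\rangle|\le\big(1+o_P(1)+O_P(u^{-1/6})\big)\,\tau W\sqrt{u/p},$$
$$|w|\le O_P(1)+\frac{|r|\,|\langle r,q\rangle|}{\varepsilon}=O_P(u^{1/6}).$$

In case (a), these bounds give $\mathcal V(w)=O_P(1)$, and (7) completes the proof.

In case (b), $u\to\infty$ and $\eta^2\tau^2/p=\delta^2/|X|^2$, so
$$\mathcal V(w)=\eta^2\langle b,w\rangle^2+\delta^2|w|^2\le(1+o_P(1))\,\frac{\delta^2W^2u}{|X|^2}.$$
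Formula (8) with $H=\eta b$ and $\nu=\delta^2$ gives $\mathcal V(w^{\rm TRUE})=\delta^2W^2(1+O(1/p))$. Divide, and use $u/L\to1$. □

### 7.4 Proof of Theorem 2

We use the menus (5), and take $p$ large. Inflation is unchanged if the constraint is rescaled to $\langle c_j,w\rangle=1$, and we do so. We first randomize the menu, the index and the loadings, and we fix them at the end.

**Step 1: random loadings.** Put
$$\tau_0=\frac{\delta}{\sigma|X|},\qquad\rho=\sqrt{\frac{L-L^{3/4}}{d}}.$$
Note that $\rho\to0$. Define $\gamma\in(0,1)$ by
$$\frac{\gamma+\rho^2}{\sqrt{1-\gamma}}=\frac{T\rho}{\tau_0}\sqrt{\frac pd}.\tag{15}$$
The left side increases from $\rho^2$ to infinity. The right side divided by $\rho^2$ is of order $\sqrt{p/L}\to\infty$, so a solution exists. The right side is also
$$O\big(\sqrt{pL}/d\big)=O\big(\sqrt{L/p}+L^{-1/2}\big),$$
so $\gamma\to0$. Set $s=\tau_0/\sqrt{p(1-\gamma)}$. Then (15) reads
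$$s(\gamma+\rho^2)=T\rho/\sqrt d.\tag{16}$$

Let $J$ be uniform on $\{1,\dots,N\}$ and let $G_1$ be standard Gaussian on $E$. Take $J$, $G_1$, $Z$ and the tilts to be independent. Write $U=U_J$ and $c=c_J$, and define
$$\beta=\sqrt p\,y,\qquad y=e+s(\rho U+\sqrt\gamma\,G_1).$$
By (16),
$$\mathbb E|y-e|^2=ds^2(\rho^2+\gamma)=sT\rho\sqrt d=O\big(\sqrt{L/p}\big).$$
Also $|U|^2/d\to1$ in probability, and $\langle U,e\rangle$ has mean zero and variance one. Hence, in probability,
$$|y-e|\to0,\qquad\langle c,e\rangle\to1,\qquad|c|^2\to1+T^2.\tag{17}$$

Every sector has at least $p/(2d)$ members. In case (b), the entries of each $\sqrt p\,c_j$ therefore lie within $\sqrt2\,T$ of $1$. In that case we also have
$$\max_i|\beta_i-1|=O_P\big((L/p)^{1/4}\sqrt{\log p}\big)=o_P(1).\tag{18}$$

Choose a deterministic sequence tending to zero slowly enough that, with probability tending to one, it bounds the errors in (17), and also that in (18) in case (b). Call this event $\mathcal G$. It does not involve $Z$.

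Let $c'$ be the component of $c$ orthogonal to $y$. On $\mathcal G$,
$$|\beta|^2/p=1+o(1),\qquad\angle(b,c)=\Theta+o(1),\qquad|c'|^2=T^2+o(1).$$
The portfolio $c'/|c'|^2$ is feasible and has no factor exposure. So on $\mathcal G$,
$$\mathcal V(w^{\rm TRUE})\le(1+o(1))\,\delta^2/T^2.\tag{19}$$

**Step 2: the information in the data.** We have
$$\frac{YX}{\sigma\sqrt p\,|X|^2}=y+\frac{ZX}{\sigma\sqrt p\,|X|^2}.$$
The last term is $N(0,\tau_0^2I/p)$. Write its projection onto $E$ as $s\sqrt{1-\gamma}\,G_2$, where $G_2$ is standard Gaussian on $E$. The projection of the left side onto $E$ is then $e+sx$, where
$$x=\rho U+G,\qquad G=\sqrt\gamma\,G_1+\sqrt{1-\gamma}\,G_2.$$
Since $y\in E$, the remaining orthogonal components of $Y$ are pure noise. Thus $Y$ is a function of $x$ and of noise that is independent of the tilts and of $(J,G_1,G_2)$.

The vector $\zeta=s(\sqrt\gamma\,G_1-\gamma G)$ is centered, jointly Gaussian with $G$, and uncorrelated with it. It is therefore independent of the tilts, $J$ and $Y$ taken together. Moreover,
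$$y=e+s(1-\gamma)\rho U+s\gamma x+\zeta.\tag{20}$$

**Step 3: the effect of positive definiteness.** Define
$$\theta=\frac{s(1-\gamma)\rho\sqrt d}{T},\qquad m(x)=\frac{\rho x}{1+\rho^2},\qquad\mu=e+\frac{T}{\sqrt d}\,m(x).$$
Equation (16) gives
$$(1-\theta)\,T\rho/\sqrt d=s\gamma(1+\rho^2).$$
So $0<\theta<1$, and (20) becomes
$$y=\theta c+(1-\theta)\mu+\zeta.$$

For any positive definite $P$, the optimized portfolio is $w=Pc/(c^\top Pc)$. Since $c-\mu=(T/\sqrt d)(U-m(x))$,
$$\langle y,w\rangle=\theta+\frac{(1-\theta)\Big(\mu^\top P\mu+\frac{T}{\sqrt d}\big\langle(P\mu)_E,\,U-m(x)\big\rangle\Big)+\langle\zeta,Pc\rangle}{c^\top Pc}.$$
Here $\mu^\top P\mu\ge0$ and $c^\top Pc>0$. Thus $\langle y,w\rangle\ge\theta$ whenever
$$\big\langle(P\mu)_E,\,U-m(x)\big\rangle\ge0\quad\text{and}\quad\langle\zeta,Pc\rangle\ge0.\tag{21}$$

Now $\mathcal V(w)\ge\sigma^2p\langle y,w\rangle^2$ and $p\theta^2T^2=\tau_0^2(1-\gamma)d\rho^2$. By (19), on the intersection of $\mathcal G$ and (21),
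$$R_J\ge(1-o(1))\frac{\sigma^2p\theta^2T^2}{\delta^2}=(1-o(1))\frac{L}{|X|^2}.\tag{22}$$

It remains to show that no estimator can make (21) unlikely.

**Step 4: half-spaces when the menu is not revealed.** Under the joint law of $(U,x)$, define
$$\varphi(x)=\sup_{\pi\in E}\Pr\big(\langle\pi,U-m(x)\rangle<0\mid x\big).$$
In case (a), $U$ given $x$ is Gaussian with mean $m(x)$, so $\varphi=1/2$.

In case (b), the coordinates of $U$ given $x$ are independent signs, with means $\bar m_i=\tanh(\rho x_i)$. We have
$$|\bar m_i-m(x)_i|\le\rho^3(|x_i|+|x_i|^3).$$
Since $L=o(p^{2/3})$, we also have $d\rho^6\le L^3/d^2\to0$. Both $|\bar m-m(x)|^2$ and $\sum_i\bar m_i^6$ have expectation $O(d\rho^6)$. Hence $a_0=|\bar m-m(x)|$ and $\max_i|\bar m_i|$ tend to zero in probability.

Condition on an $x$ for which $\max_i\bar m_i^2\le1/3$. For a unit vector $\pi$, let $B=\langle\pi,U-\bar m\rangle$. It is centered, and $\mathbb EB^2\ge2/3$. A sign with mean $\bar m_i$ has fourth cumulant
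$$-2(1-\bar m_i^2)(1-3\bar m_i^2)\le0,$$
so $\mathbb EB^4\le3(\mathbb EB^2)^2$. Hölder's inequality then gives $\mathbb E|B|\ge(\mathbb EB^2/3)^{1/2}$. Consequently,
$$\Big(\frac{\mathbb EB^2}{12}\Big)^{1/2}\le\mathbb EB_+\le a_0+\big(\mathbb EB^2\,\Pr(B\ge a_0)\big)^{1/2}.$$
Thus $\Pr(B\ge a_0)\ge1/12-O(a_0)$, uniformly in $\pi$. The event $B\ge a_0$ implies $\langle\pi,U-m(x)\rangle\ge0$. We conclude that
$$\mathbb E\varphi(x)\le\begin{cases}1/2&\text{in case (a),}\\11/12+o(1)&\text{in case (b).}\end{cases}\tag{23}$$

**Step 5: revealing the menu does not help.** Let $\mathbb Q$ be standard Gaussian measure on $E$. The density of $x$ given $U$, with respect to $\mathbb Q$, is
$$\mathcal L(U,x)=\exp\big(\rho\langle U,x\rangle-\rho^2|U|^2/2\big).$$
For a fixed menu, define
$$\Psi=\int\sup_{\pi\in E}\frac1N\sum_{j=1}^N\mathcal L(U_j,x)\,\mathbf 1\{\langle\pi,U_j-m(x)\rangle<0\}\,\mathbb Q(dx).$$
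For any shared estimator, $(P\mu)_E$ is a function of the menu, $x$ and independent noise. Given the menu, the first inequality in (21) therefore fails with probability at most $\Psi$.

Put $\Lambda=\exp(L/2-L^{3/4}/4)$. Split $\mathcal L$ into its part above $\Lambda$ and the remainder $f=\mathcal L\mathbf 1\{\mathcal L\le\Lambda\}$.

The first part contributes at most $\Pr(\mathcal L(U,x)>\Lambda)$ to $\mathbb E\Psi$, where the probability is under the joint law of $(U,x)$. Under that law,
$$\log\mathcal L=\rho^2|U|^2/2+\rho\langle U,G\rangle.$$
This has mean $(L-L^{3/4})/2$ and variance at most $d\rho^4/2+d\rho^2=O(L)$. By Chebyshev's inequality, the contribution is $O(L^{-1/2})$.

For the remainder, fix $x$ and let $\bar{\mathcal L}(x)=\mathbb E_U\mathcal L(U,x)$. This is the marginal density of $x$ with respect to $\mathbb Q$. Apply Lemma 2 with $V_j=U_j-m(x)$. By Bayes' rule and $\mathbb E_Uf^2\le\Lambda\bar{\mathcal L}(x)$, the expected supremum is at most
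$$\bar{\mathcal L}(x)\varphi(x)+K_0\sqrt{d\Lambda\bar{\mathcal L}(x)/N}.$$
Integrating against $\mathbb Q$ and using Jensen's inequality gives
$$\mathbb E\Psi\le\mathbb E\varphi(x)+K_0\sqrt{d\Lambda/N}+O(L^{-1/2}).$$
Since $N=\sqrt p\,e^{L/2}$ and $d\le2L\sqrt p$,
$$d\Lambda/N\le2L\exp(-L^{3/4}/4)\to0.$$
Hence $\mathbb E\Psi\le\mathbb E\varphi(x)+o(1)$.

**Step 6: fixing the example.** Let $\Gamma$ be the conditional probability, given the menu, that $\mathcal G$ fails. Then $\mathbb E\Gamma\to0$. Fix a menu for which
$$\Psi/2+\Gamma\le\mathbb E\varphi(x)/2+o(1).$$
This choice does not depend on the estimator.

Now take any shared estimator. Given $(J,Y)$, the second inequality in (21) has probability at least $1/2$, because $\zeta$ is symmetric and independent of $(J,Y)$. So $\mathcal G$ and (21) hold together with probability at least
$$\frac{1-\Psi}{2}-\Gamma\ge\frac{1-\mathbb E\varphi(x)}{2}-o(1).$$
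By (23), this is at least $1/4-o(1)$ in case (a) and $1/24-o(1)$ in case (b).

The pair $(J,\beta)$ is independent of $Z$ and determines whether $\mathcal G$ holds. Some value $(j,\beta)$ in $\mathcal G$ therefore has at least this conditional probability of (22). □

### 7.5 Proof of Theorem 3

Theorem 1 holds along every sequence of admissible menus, loadings and indices, so its bounds hold uniformly over them. This gives boundedness when $N=O(\sqrt p)$, and the upper bound in (4).

For the lower bound in (4), apply Theorem 2(a) with any $\Theta\in(\Theta_0,\pi/2)$. Its examples satisfy A3 and A4 for large $p$, and $1/4-o(1)$ eventually exceeds $0.1$.

Finally, suppose $N/\sqrt p$ is unbounded, and pass to a subsequence along which it diverges. The quantity $R^*(p,N)$ is nondecreasing in $N$, because a menu can be lengthened by repeating a strategy. The proof of Theorem 2 applies along the subsequence with $\min(N,p)$ in place of $N$. It shows that $R^*(p,N)$ diverges there. □

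## References

1. Candès, E., Tao, T.: The Dantzig selector: statistical estimation when $p$ is much larger than $n$. Annals of Statistics **35**, 2313–2351 (2007)
2. Foster, D.P., George, E.I.: The risk inflation criterion for multiple regression. Annals of Statistics **22**, 1947–1975 (1994)
3. Goldberg, L.R., Gurdogan, H., Kercheval, A.: Portfolio optimization via strategy-specific eigenvector shrinkage. Manuscript, version of April 21, 2024
4. Goldberg, L.R., Kercheval, A.N.: James-Stein for the leading eigenvector. Proceedings of the National Academy of Sciences **120**(2) (2023)
5. Goldberg, L.R., Papanicolaou, A., Shkolnik, A.: The dispersion bias. SIAM Journal on Financial Mathematics **13**, 521–550 (2022)
6. Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U.: Omnipredictors. arXiv:2109.05389 (2021)
7. Gurdogan, H., Kercheval, A.: Multiple anchor point shrinkage for the sample covariance matrix. SIAM Journal on Financial Mathematics **13**, 1112–1143 (2022)
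8. Gurdogan, H., Shkolnik, A.: The quadratic optimization bias of large covariance matrices. arXiv:2410.03053 (2024)
9. Han, T.S., Verdú, S.: Approximation theory of output statistics. IEEE Transactions on Information Theory **39**, 752–772 (1993)
10. Hu, L., Livni-Navon, I., Reingold, O., Yang, C.: Omnipredictors for constrained optimization. arXiv:2209.07463 (2022)
11. Loh, P.-L., Wainwright, M.J.: High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Annals of Statistics **40**, 1637–1664 (2012)
12. Markowitz, H.: Portfolio selection. Journal of Finance **7**, 77–91 (1952)
13. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East Journal of Theoretical Statistics **48**, 139–145 (2014)
14. Saxena, A., Stubbs, R.A.: The alpha alignment factor: a solution to the underestimation of risk for optimized active portfolios. Journal of Risk **15**(3) (2013)
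15. Seong, G., Hong, S., Jung, S.: Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315 (2026)
16. Shkolnik, A.: James-Stein estimation of the first principal component. Stat **11**(1) (2022)
17. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
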